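# Identifying Interesting Quantitative Association Rules: PSPACE-Completeness and a Threshold at R²

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of deciding whether a given quantitative association rule is reported by the "greater-than-expected-value" interest measure of Srikant and Agrawal. The measure compares a rule with those generalizations that are themselves reported, and this recursion can play a two-player game. When the number of attributes is part of the input, the problem is PSPACE-complete. This holds for every fixed interest level $R>1$ and all fixed thresholds with $0<\textit{minsup}<\textit{minconf}\times\textit{maxsup}$ and $\textit{minconf}<1$. It also holds with no confidence or maximum-support threshold, if minimum support is part of the input.

We then ask whether another measure could do better. Suppose that a reported rule must have at least $R$ times the support expected from each reported generalization, and a suppressed rule less than $S$ times the support expected from some reported one. For $R\le S<R^2$, and the same fixed thresholds, every such filter is PSPACE-hard, must consult arbitrarily distant generalizations, and can be forced to produce exponentially large output. Each of these three obstacles can be removed at $S=R^2$.

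## 1 Introduction

Quantitative association rules were introduced in [SA96]. A rule such as "72% of people aged 20 to 29 are unmarried" usually comes with many others that differ only in their ranges. This is called the "ManyRules" problem in [SA96], and it is addressed there by an interest measure. A rule is reported if it exceeds, by a factor $R$, what one would expect from its closest *reported* generalizations.

Figure 1 gives an illustration with $R=2$, comparing supports only. Rule 1 has no generalization and is reported. Rule 2 has just 1.5 times the support expected from Rule 1, and is suppressed. Rule 3 is therefore compared with Rule 1, and is reported. Now raise the minimum confidence to 40%. Rule 1 disappears, Rule 2 is reported, and Rule 3 is suppressed.

| | Rule | Support | Confidence | Lift |
|---|---|---|---|---|
| 1 | ⟨Age: 20..59⟩ ⇒ ⟨Married: No⟩ | 32% | 32% | 1 |
| 2 | ⟨Age: 20..39⟩ ⇒ ⟨Married: No⟩ | 24% | 48% | 1.5 |
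| 3 | ⟨Age: 20..29⟩ ⇒ ⟨Married: No⟩ | 18% | 72% | 2.25 |

Figure 1: Three Nested Rules (minimum support = 15%, minimum confidence = 30%)

In this paper, we ask how much computation is hidden in this alternation, and whether a filter with similar guarantees can avoid it.

### 1.1 Mapping the Interest Measure into a Game

Place a token on a rule. Two players take turns moving it to a generalization against which the current rule is not surprising, and a player who cannot move loses. A rule is reported exactly when no move leads to a reported rule. Hence the reported rules are the positions from which the player to move loses.

The recursion secures two properties:

- *"Irredundancy".* Every reported rule has at least $R$ times the support expected from each reported generalization.
- *"Faithfulness".* Every suppressed rule has less than $R$ times the support expected from some reported generalization.

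Together these determine the output, so any alternative must relax one of them. We replace $R$ in the second property by a number $S\ge R$, and call any method that meets both requirements an *$(R,S)$-filter*.

### 1.2 Our Approach

We state the problem in Section 2. In Section 3, we encode Boolean formulas in tables, and obtain PSPACE-completeness for both the tentative and the final measure of [SA96]. The same encoding gives the left column of Figure 2. These results hold for fixed thresholds with $0<\textit{minsup}<\textit{minconf}\times\textit{maxsup}$ and $\textit{minconf}<1$.

That encoding uses minimum confidence to forbid illegal moves. In Section 4, we give a second one that uses supports alone, with minimum support as part of the input. In Section 5, we construct the filters in the right column.

| | $R\le S<R^2$ | $S\ge R^2$ |
|---|---|---|
| Deciding one rule | PSPACE-hard for every filter | in $\Pi_4^p$, and in $\Pi_2^p$ if $S\ge R^3$ |
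| How far below the rule's lift one must look | no bound | a factor $R^3$ |
| Output size, against the smallest set that is faithful at level $R$ | can be exponentially larger | no larger (by a different filter) |

Figure 2: The Threshold at $R^2$

The last two rows need no complexity assumption. The hardness results concern a single rule in a table with many attributes. With a fixed number of attributes, all rules can be listed and tested in polynomial time.

### 1.3 Related Work

The interest measure originates in [SA95], for taxonomies, and was extended to ranges in [SA96]. The closest complexity results are [WM98] and [AIP04], which prove NP-completeness for deciding whether a rule meeting given thresholds exists. Counting maximal frequent itemsets is #P-complete [Yan04]. We know of no earlier analysis of the complexity of the interest measure itself.

Improvement [BAG99] and confidence boost [Bal13] compare a rule with related rules whether or not those are reported. This avoids the recursion, but a test of that kind can suppress a long chain of rules whose strength rises slowly. Selecting representative patterns by set cover was studied in [AGM04] and [XHYC05].

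The correspondence between losing positions and kernels of acyclic digraphs is classical [Ber73]. Our filter for $S=R^2$ adapts the two-pass argument of Chvátal and Lovász [CL74], who showed that every digraph has an independent set within two steps of every vertex. Grouping rules by lift lets us carry out that argument in a bounded number of rounds.

We reduce from the following known problems.

- *Node Kayles.* Players alternately add a vertex to an initially empty independent set of a graph, keeping it independent. A player who cannot move loses. Deciding the winner is PSPACE-complete [Sch78].
- *Quantified 3-CNF formulas.* With $\ell$ alternating quantifier blocks, the last one existential, deciding truth is $\Sigma_\ell^p$-complete for odd $\ell$ and $\Pi_\ell^p$-complete for even $\ell$ [Sto76] [Wra76].

## 2 Problem Statement

An *item* is a categorical attribute with a value, or a quantitative attribute with a range. We write $\Pr(Z)$ for the support of an itemset $Z$.

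A rule $X\Rightarrow Y$ *holds* if it has support at least *minsup* and confidence at least *minconf*, and each of its ranges with more than one value has support at most *maxsup*. Taking $\textit{maxsup}=1$ removes the last condition.

A *family* consists of all rules that hold and have given antecedent attributes, consequent attributes and categorical values. A rule $\hat r\ne r$ in the family of $r$ is an *ancestor* of $r$ if each of its ranges contains the corresponding range of $r$. Rules in different families are never compared.

**Notation.** Define the *lift* $\lambda$, and its analogue $\kappa$ for confidence, by

$$\lambda(Z)=\frac{\Pr(Z)}{\prod_{z\in Z}\Pr(z)},\qquad \lambda(X\Rightarrow Y)=\lambda(X\cup Y),\qquad \kappa(X\Rightarrow Y)=\frac{\Pr(Y\mid X)}{\prod_{y\in Y}\Pr(y)}.$$

With the expected values of [SA96], the ratio of the support of $r$ to its expected support based on $\hat r$ is $\lambda(r)/\lambda(\hat r)$. The corresponding ratio for confidence is $\kappa(r)/\kappa(\hat r)$. The interest level $R>1$ is a fixed rational number. We say that $\hat r$ *covers* $r$ if $\hat r$ is an ancestor of $r$ and $\lambda(r)<R\lambda(\hat r)$.

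The final measure of [SA96] also subtracts specializations. A *remainder* of an itemset is the result of zero or more subtractions. Each removes a proper specialization that has minimum support, and must leave an itemset. Thus each subtraction shortens one range at one end. Let $\sigma(X\Rightarrow Y)$ be the least lift of a remainder of $X\cup Y$, so that $\sigma\le\lambda$.

**Tests.** A rule $r$ passes against an ancestor $\hat r$ in

- the *support test*, if $\lambda(r)\ge R\lambda(\hat r)$;
- the *tentative test*, if $\lambda(r)\ge R\lambda(\hat r)$ or $\kappa(r)\ge R\kappa(\hat r)$;
- the *final test*, if $\sigma(r)\ge R\lambda(\hat r)$.

The last two are the measures in Section 4 of [SA96], with the recursion over differences unfolded. Under any of the tests, a rule is *interesting* if it passes against each of the closest among its interesting ancestors.

Whether a rule is interesting can be decided in polynomial space by following this definition. Each recursive call concerns a strictly more general rule, so the depth is at most the number of attributes times the number of records. A depth-first search with the same depth bound computes $\sigma$.

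**Summaries.** A subset $F$ of a family is *$R$-irredundant* if no member of $F$ covers another. It is *$S$-faithful* if every rule $r$ of the family outside $F$ has an ancestor $\hat r\in F$ with $\lambda(r)<S\lambda(\hat r)$. A set with both properties is an *$(R,S)$-summary*.

An *$(R,S)$-filter* chooses a summary for each family of each table, in any way at all. Its decision problem is to tell, given a table and a rule, whether the rule is chosen.

**Lemma 1** *Under the support test or the final test, a rule is interesting if and only if it passes against all its interesting ancestors. The interesting rules under the support test form the unique $(R,R)$-summary.*

**Proof:** We use induction from general rules to specific ones. Let $r$ be interesting, and let $r''$ be an interesting ancestor that is not a closest one. Then $r''$ is an ancestor of some closest interesting ancestor $r'$. By induction, $r'$ passes against $r''$, so $\lambda(r')\ge\lambda(r'')$. Since $r$ passes against $r'$, it passes against $r''$. The converse is immediate.

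A set $F$ is an $(R,R)$-summary exactly when it consists of the rules that no member of $F$ covers. This condition determines $F$ inductively, and the interesting rules satisfy it. □

Suppose that some rules of a family are designated as *positions*, and that each position has a set of *moves* to ancestors that are positions. A position is *losing* if it has no move to a losing position.

**Lemma 2**

(a) *Suppose that for every position $r$ and every ancestor $\hat r$, the ratio $\lambda(r)/\lambda(\hat r)$ is less than $R$ if $r\to\hat r$ is a move, and at least $S$ otherwise. Then the positions in any $(R,S)$-summary are exactly the losing ones.*

(b) *Suppose that for every position $r$ and every ancestor $\hat r$, we have $\sigma(r)<R\lambda(\hat r)$ exactly when $r\to\hat r$ is a move. Then the positions that are interesting under the final test are exactly the losing ones.*

**Proof:** For (a), let $F$ be a summary. By irredundancy, a position in $F$ has no move into $F$. A position $r\notin F$ has an ancestor $\hat r\in F$ with $\lambda(r)<S\lambda(\hat r)$, and $r\to\hat r$ must then be a move. So membership in $F$ obeys the recursion that defines losing positions. Part (b) follows in the same way from Lemma 1. □

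## 3 Hardness at Fixed Thresholds

Throughout this section, we fix rational thresholds with

$$0<\textit{minsup}<\textit{minconf}\times\textit{maxsup},\qquad 0<\textit{minconf}<1,\qquad \textit{maxsup}\le 1. \tag{1}$$

If instead $\textit{minsup}\ge\textit{minconf}\times\textit{maxsup}$, minimum confidence is automatic for every rule that has minimum support and an allowed range of several values in its antecedent.

### 3.1 Encoding Formulas in Tables

Let $\Phi$ be a CNF formula with at most four literals per clause, and let $|\Phi|$ be its number of variables plus clauses. Some variables are designated as *clock* variables, and the others are *silent*. We identify an assignment with its set $G$ of true variables, and write $\|G\|$ for the number of clock variables in $G$.

**Lemma 3** *Fix $\varepsilon>0$ and a rational $u>1$ with $u\times\textit{minsup}<\textit{minconf}\times\textit{maxsup}$. There is a constant $C$ with the following property. Given $\Phi$ and integers $w\ge1$ and $d\ge Cw|\Phi|$, we can build in time polynomial in $d$ a table with a family $\{r_G : G\text{ satisfies }\Phi\}$ such that, with $T=u^w$:*

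(a) *$r_H$ is an ancestor of $r_G$ if and only if $H\supsetneq G$;*

(b) *$\lambda(r_G)/\lambda(r_H)$ is within a factor $1+\varepsilon$ of $T^{\|H\|-\|G\|}$, and $\kappa(r_G)/\kappa(r_H)\le1+\varepsilon$;*

(c) *$1/(2d)\le\sigma(r_G)/\lambda(r_G)\le Cw|\Phi|/d$.*

**Proof:** Replace each clock variable by $w$ copies, forced to be equal by two-literal clauses. Add one more clock variable $g_0$, forced to be true. Let $Q(g)$ be the number of clauses of the new formula violated by the assignment $g$, and expand

$$1-2Q(g)=\sum_A q_A\prod_{i\in A}g_i .$$

The $q_A$ are integers, each set $A$ has at most four elements, and $\sum|q_A|=O(w|\Phi|)$.

*The table.* For each variable $g_i$ there is a quantitative attribute $x_i$ with values 0, 1 and 2. There are also two categorical attributes, Active and Target.

Write $\textit{minconf}=\alpha/(\alpha+\beta)$ with positive integers $\alpha$ and $\beta$. A *plus group* consists of $\alpha$ records with Target = Yes. A *minus group* consists of $\beta$ records with Target = No. A *neutral group* is one of each.

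The following *extra* records have Active = Yes, and have value 0 wherever no value is specified:

- for each $A$, $|q_A|$ groups of the sign of $q_A$, with $x_i=1$ for $i\in A$;
- for each $i$, one neutral group with $x_i=1$;
- for each $i$, four minus groups with $x_i=2$.

Fix rationals $\rho$ and $p$ with $\textit{minsup}/\textit{minconf}<\rho<p<up<\textit{maxsup}$. Choose the total number of records between $d$ and $2d$, divisible by a constant that makes the counts below integers. The extra records form a fraction $\delta=O(w|\Phi|/d)$ of the table. By taking $C$ large, we make $\delta$ as small as we wish.

A fraction $\rho$ of the table consists of neutral groups with Active = Yes and all $x_i=0$. The remaining records have Active = No and Target = No. We choose their values, one attribute at a time, so that:

- $\Pr(x_i=0)=p$ for all $i$;
- $\Pr(x_i=1)=(u-1)p$ for clock attributes;
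- silent attributes take the value 1 only in extra records.

This is possible once $\delta$ is less than each of $p-\rho$, $(u-1)p$ and $1-up$.

*The family.* Consider the rules

⟨Active: Yes⟩ and ⟨$x_0$: range⟩ and ⟨$x_1$: range⟩ and … ⇒ ⟨Target: Yes⟩.

If some range omits 0, the support is at most $\delta<\textit{minsup}$. Otherwise it lies between $\rho\times\textit{minconf}$ and $\rho\times\textit{minconf}+\delta$, and so exceeds *minsup*.

In the latter case, put $g_i=1$ if the range of $x_i$ contains 1, and let $j$ be the number of ranges that contain 2. Among the records supporting the antecedent, the number of plus groups minus the number of minus groups is

$$1-2Q(g)-4j. \tag{2}$$

The confidence is above *minconf* if (2) is positive, and below it if (2) is negative. Every range 0..1 has support at most $up<\textit{maxsup}$. Hence the rule holds exactly when $j=0$ and $Q(g)=0$. This identifies the family and proves (a).

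*Lifts.* Widening a clock attribute from 0 to 0..1 multiplies the support of its item by exactly $u$. Each extra record has at most four 1's. So widening any set of silent attributes multiplies the product of the item supports by a factor between 1 and $e^{4\delta/p}$. The supports of the rules were bounded above, and their confidences lie between *minconf* and $\textit{minconf}+\delta/\rho$. For small $\delta$, this gives (b).

*Remainders.* A subtraction splits a range 0..1. Only the half $x_i=0$ has minimum support. What is left has $x_i=1$, lacks minimum support, and admits no further subtraction.

This remainder is supported by a record from the neutral group with $x_i=1$, and none of its items has grown. Its lift is therefore at least $\lambda(r_G)/(2d)$. The subtraction on $x_0$ is always available, and leaves lift at most

$$\frac{\delta}{\textit{minsup}}\times\frac{u}{u-1}\times\lambda(r_G).$$

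This proves (c). □

Since $u$ may be arbitrarily close to 1, we can place $T$ in any fixed open subinterval of $(1,\infty)$, with $w$ constant.

### 3.2 PSPACE-Completeness

**Theorem 1** *Fix $R>1$ and thresholds satisfying (1).*

(a) *If $R\le S<R^2$, the decision problem of every $(R,S)$-filter is PSPACE-hard.*

(b) *Deciding whether a rule is interesting is PSPACE-complete under each of the three tests.*

**Proof:** Given a graph, let $\Phi$ have a clock variable for each vertex and a clause $\neg g_v\vee\neg g_{v'}$ for each edge $\{v,v'\}$. The rules of Lemma 3 correspond to the independent sets. Let every rule be a position, and let a move add one vertex. Then $r_\emptyset$ is losing exactly when the second player wins Node Kayles. It remains to meet the hypotheses of Lemma 2.

For (a), choose constants $T$ and $\varepsilon$ with

$$(1+\varepsilon)\,T<R\qquad\text{and}\qquad T^2\ge(1+\varepsilon)\,S. \tag{3}$$

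They exist because $S<R^2$. By Lemma 3(b), adding one vertex divides the lift by less than $R$, and adding more divides it by at least $S$. So Lemma 2(a) applies.

For (b), membership in PSPACE was shown in Section 2. Hardness for the support test is the case $S=R$ of (a). On these families the tentative test agrees with the support test, since all ratios of $\kappa$ are at most $1+\varepsilon<R$.

For the final test, take $\varepsilon=1$. Let $w$ be least such that $\sqrt T\ge\max(2Cw|\Phi|,\,8R)$, and put $d=\lceil T^{3/2}\rceil$. Then $w=O(\log|\Phi|)$, so $d$ is polynomial in $|\Phi|$. By Lemma 3(c), every rule $r$ of the family has

$$\frac1{4T^{3/2}}\le\frac{\sigma(r)}{\lambda(r)}\le\frac1{2T}.$$

If $r\to\hat r$ is a move, then $\lambda(r)\le2T\lambda(\hat r)$, and so $\sigma(r)\le\lambda(\hat r)<R\lambda(\hat r)$. For any other ancestor, $\lambda(r)\ge T^2\lambda(\hat r)/2$, and so $\sigma(r)\ge\sqrt T\lambda(\hat r)/8\ge R\lambda(\hat r)$. Thus Lemma 2(b) applies. □

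### 3.3 Bounded Lift

The lifts in Theorem 1 span an exponential range. We now show that each further factor $R$ in this range is worth two quantifiers.

**Staged families.** Let $y_1,\dots,y_\ell$ be blocks of Boolean variables, and let $\psi_j$ be a 3-CNF formula on the first $j$ blocks. A *sequence* of length $j$, where $0\le j\le\ell$, is an assignment to the first $j$ blocks that satisfies $\psi_1,\dots,\psi_j$.

Introduce a clock variable $t_j$ for each block, and silent variables $y^+$ and $y^-$ for each variable $y$ of block $j$. Take the clauses

$$t_{j+1}\to t_j,\qquad y^+\to t_j,\qquad y^-\to t_j,\qquad t_j\to y^+\vee y^-,\qquad\neg y^+\vee\neg y^-.$$

For each clause of $\psi_j$, add a clause saying that $t_j$ implies one of the corresponding silent variables. The satisfying assignments correspond to the sequences. Lemma 3 then gives a *staged family*. Its rules are the sequences, ancestors are proper extensions, and the lift at length $j$ is proportional to $T^{-j}$, up to a factor $1+\varepsilon$.

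Let $\mathcal L_k$ be the set of pairs (table, $r$) such that $r$ is interesting under the support test and $\lambda(r)<R^k\lambda(\hat r)$ for every ancestor $\hat r$.

**Theorem 2** *For fixed $k\ge1$ and thresholds satisfying (1), $\mathcal L_k$ is $\Pi^p_{2k-1}$-complete.*

**Proof:** A rule is in $\mathcal L_1$ exactly when it holds and has no ancestor, because a most general ancestor would be interesting and would cover it. This is a $\Pi_1^p$ condition.

For $k>1$, we claim that a rule $r$ that holds is in $\mathcal L_k$ exactly when it obeys the bound on lifts and every rule covering $r$ is covered by a member of $\mathcal L_{k-1}$.

If this condition is met, no interesting rule covers $r$, so $r$ is interesting. Conversely, let $r\in\mathcal L_k$, and let $r'$ cover $r$. Then $r'$ is not interesting, so some interesting $r''$ covers it. By Lemma 1, $\lambda(r'')\le\lambda(r)/R$. Every ancestor of $r''$ is an ancestor of $r$, and hence $r''\in\mathcal L_{k-1}$. This proves the claim, and induction gives $\mathcal L_k\in\Pi^p_{2k-1}$.

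For hardness, let $\ell=2k-1$ and take a formula $\exists y_1\forall y_2\cdots\exists y_\ell\,\psi$. Form the staged family with $\psi_\ell=\psi$ and no earlier conditions. Choose $R^{1/2}<T<R^{k/\ell}$, and $\varepsilon$ so small that (3) holds with $S=R$ and $(1+\varepsilon)T^\ell<R^k$.

Let a move assign the next block. The first player wins exactly when the formula is true. By Lemma 2(a), the empty sequence is in $\mathcal L_k$ exactly when the formula is false. □

### 3.4 Locality and Output Size

A filter is *$L$-local* if its verdict on $r$ is determined by $r$, the ancestors of $r$ with lift above $\lambda(r)/L$, and the lifts of these rules. With such a filter, a user who wants only rules of high lift need not mine rules of much lower lift.

**Theorem 3** *Fix thresholds satisfying (1), and let $R\le S<R^2$.*

(a) *No $(R,S)$-filter is $L$-local, for any $L$.*

(b) *For every $q\ge1$, some table with $O(q)$ attributes and records has a family with an $R$-faithful set of two rules, whose only $(R,S)$-summary has $2^q+1$ rules.*

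**Proof:** Choose $T$ and $\varepsilon$ as in (3).

For (a), take the staged family with $\ell$ empty blocks. It is a chain $r_0,\dots,r_\ell$. By Lemma 2(a), its only summary is $\{r_\ell,r_{\ell-2},\dots\}$.

Let $x_i$ be an attribute that represents $t_\ell$. Change $x_i$ from 2 to 1 in two of its four minus groups, and from 1 to 2 in equally many inactive records. There are enough such records when $\delta$ is small. No item support changes. All the altered records have Target = No, so no lift changes.

The quantity (2) falls by 2 when the range of $x_i$ is 0..1, and is otherwise unchanged. So the new family is $r_0,\dots,r_{\ell-1}$, and every verdict on these rules is reversed. For large $\ell$ we have $\lambda(r_\ell)\le\lambda(r_0)/L$, and an $L$-local filter would give the same verdict on $r_0$ in both tables.

For (b), take clock variables $t_1,t_2$ and silent variables $y_i^+,y_i^-$ for $1\le i\le q$, with the clauses

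$$t_2\to t_1,\qquad t_1\to y_i^+,\qquad t_1\to y_i^-,\qquad y_i^+\vee y_i^-,\qquad t_1\vee\neg y_i^+\vee\neg y_i^-.$$

The family has $2^q$ pairwise incomparable rules with $\|G\|=0$. They share an ancestor $r'$ with $\|G\|=1$ and an ancestor $r''$ with $\|G\|=2$, and there are no other rules.

The set $\{r',r''\}$ is $R$-faithful. A summary must contain $r''$, and hence omit $r'$. By (3), it must then contain all the remaining rules. □

In part (b), the tentative test reports $2^q+1$ of the $2^q+2$ rules. The one rule that it suppresses is the one that explains the $2^q$ specific rules.

## 4 Dropping Minimum Confidence

Minimum confidence is optional in [SA96] once an interest level is given. Without it, and without maximum support, every generalization of a rule that holds also holds. We can no longer forbid a move that breaks the rules of Node Kayles. Instead, we let the opponent answer such a move by choosing the parity of the rest of the game.

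**Theorem 4** *Fix $R>1$, $\textit{minconf}=0$ and $\textit{maxsup}=1$, and let minsup be part of the input. Then both conclusions of Theorem 1 hold.*

**Proof:** Let a graph be given. The construction has a rational parameter $T>1$ and an integer parameter $M\ge4$.

*The table.* There is one categorical attribute, Active. All quantitative attributes have values 0 and 1. The *light* attributes are the vertices and a spare attribute $x_0$. Each edge $e$ has three *heavy* attributes $a_e,b_e,c_e$.

A record has *type* $A$ if it has Active = Yes and takes the value 1 exactly on the set $A$ of attributes. The number of records of a type is proportional to its weight. The *main* types are listed below, with $e=\{v,v'\}$ running over the edges.

| Type | Weight |
|---|---|
| $\emptyset$ | $1$ |
| $\{v,v',a_e\}$ | $M-1$ |
| $\{v,v',b_e\}$ | $M-1$ |
| $\{v,v',b_e,c_e\}$ | $M^2-M$ |

Add records with Active = No so that the value 0 has support $1/T$ for each light attribute and $1/(MT)$ for each heavy one. This can be done once the active records form a fraction at most $\min(1/(MT),\,1-1/T)$ of the table and the total is suitably divisible. Set *minsup* to the support that corresponds to weight $1/2$.

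For a set $G$ of attributes containing $x_0$, let $r_G$ be the rule with antecedent ⟨Active: Yes⟩ whose consequent has range 0..1 on $G$ and value 0 elsewhere. These rules all hold, and the ancestors of $r_G$ are the $r_H$ with $H\supsetneq G$. They have $\kappa=\lambda$, so the tentative test coincides with the support test.

Let $\mu(G)$ be the total weight of the types contained in $G$. Let $k(G)$ be the number of heavy attributes in $G$, and put $\pi(G)=\mu(G)/M^{k(G)}$. Then

$$\frac{\lambda(r_G)}{\lambda(r_H)}=T^{|H|-|G|}\times\frac{\pi(G)}{\pi(H)}. \tag{4}$$

Call $G$ *proper* if it has no heavy attribute, or if its heavy attributes are exactly $\{a_e\}$, $\{b_e\}$ or $\{b_e,c_e\}$ for an edge $e$ with both ends in $G$. A proper set has $\pi=1$.

An improper set has $\mu=1$ if $k=1$, $\mu\le2M$ if $k=2$, and $\mu\le kM^2$ if $k\ge3$. In each case $\pi\le3/M$.

*The game.* The positions are the proper sets. A move adds one attribute and must lead to a proper set.

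Suppose that $G$ has no heavy attribute, contains both ends of an edge $e$, and omits $t$ vertices. If $a_e$ is added, the game lasts exactly $t$ more moves. If $b_e$ is added, it lasts exactly $t+1$ more, since $c_e$ becomes available. One of these numbers is even, so $G$ is not losing.

Suppose instead that $G$ has no heavy attribute and its vertices are independent. Then only vertices can be added. By the previous paragraph, a move that destroys independence never reaches a losing position. By induction, $G$ is losing exactly when it is losing in Node Kayles. In particular, $\{x_0\}$ is losing exactly when the second player wins Node Kayles.

*Filters.* Choose $T$ between $\sqrt S$ and $R$, and let $M=\lceil3T\rceil$. By (4), a move divides the lift by exactly $T<R$. Passing from a position to any other ancestor divides it by at least $\min(T^2,\,TM/3)>S$. So Lemma 2(a) applies. The case $S=R$ settles the support and tentative tests.

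*The final test.* Let $N$ be the number of sets of at most five quantitative attributes. Put

$$M=\lceil64RN\rceil,\qquad T=M^2,\qquad\eta=\frac1{8NT}.$$

Before adding the inactive records, add *filler* records of type $A$ and weight $\eta M^{k(A)}$ for each of these $N$ sets $A$. With $1/\eta$ records per unit of weight, the table has polynomial size.

The filler raises each $\pi(G)$ by at most $\eta N=1/(8T)$. So now $1\le\pi\le2$ for proper sets, and $\pi\le4/M$ for improper ones. By (4), a move divides the lift by at most $2T$. Passing from a position to any other ancestor divides it by at least $\min(T^2/2,\,TM/4)=TM/4$.

We claim that every proper $G$ satisfies

$$\frac\eta2\le\frac{\sigma(r_G)}{\lambda(r_G)}\le\frac1{4T}. \tag{5}$$

For the upper bound, subtract the half $x_0=0$. Only filler is left, of weight at most $\eta NM^{k(G)}$. Since $\Pr(x_0=1)\ge1/2$, the lift is multiplied by at most $2\eta N=1/(4T)$.

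For the lower bound, note that the filler supporting $r_G$ weighs at most $\eta NM^2=1/8$. Each subtraction removes weight at least $1/2$, and so removes a main type. At most three main types are contained in $G$. Hence a remainder fixes the values of at most three attributes of $G$.

Given a remainder, let $A$ consist of the attributes fixed to 1 and the heavy attributes of $G$ left unfixed. Then $|A|\le5$, and the filler of type $A$ supports the remainder. If $j$ heavy attributes were fixed to 0, this filler weighs $\eta M^{k(G)-j}$, while the product of the item supports has fallen by a factor of at least $M^j$. Since $\mu(G)\le2M^{k(G)}$, the lift of the remainder is at least $\eta\lambda(r_G)/2$. This proves (5).

For a move from $G$ to $H$, we get $\sigma(r_G)\le\lambda(r_H)/2<R\lambda(r_H)$. For any other ancestor,

$$\sigma(r_G)\ge\frac\eta2\times\frac{TM}4\times\lambda(r_H)=\frac M{64N}\,\lambda(r_H)\ge R\lambda(r_H).$$

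Thus Lemma 2(b) applies. □

The proof uses only the itemset of each rule, so it applies equally to interesting frequent itemsets.

## 5 Algorithms

We now show that the obstacles of Section 3 end at $S=R^2$. The filters below work for all thresholds.

### 5.1 A Filter in Four Passes

The *band* of a rule $r$ is $\lfloor\log_R\lambda(r)\rfloor$. A rule is a *peak* if its lift exceeds that of each of its ancestors.

A rule that is not a peak has an ancestor that is a peak and has at least its lift. To find one, take a most general ancestor among those of greatest lift. Hence it suffices to check faithfulness on peaks.

The filter makes four passes, none of them recursive:

1. Let $A$ be the set of rules in even bands whose ancestors all lie in lower bands.
2. Let $B$ be the set of peaks in odd bands that no member of $A$ covers.
3. Let $B'$ be the set of members of $B$ that have no ancestor in $B$ in the same band.
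4. Let $A'$ be the set of members of $A$ that no member of $B'$ covers.

The output is $A'\cup B'$.

**Theorem 5** *This is an $(R,R^2)$-filter. It is $R^3$-local, and its decision problem is in $\Pi_4^p$.*

**Proof:** *Irredundancy.* Suppose that $\hat r$ covers $r$ and that both are output. Since $r$ is a peak, $\hat r$ lies in the band of $r$ or in the one just below. Passes 1 and 3 exclude equal bands. If the bands are adjacent, then either $r\in B'$ and $\hat r\in A$, or $r\in A'$ and $\hat r\in B'$. Passes 2 and 4 exclude these cases.

*Faithfulness.* Let $r$ be a peak. There are three cases.

- If the band of $r$ is even, take a most general rule in that band among $r$ and its ancestors. It belongs to $A$, and it equals or covers $r$.
- If the band is odd and $r\notin B$, a member of $A$ covers $r$.
- If $r\in B$, take a most general member of $B$ in its band among $r$ and its ancestors. It belongs to $B'$, and it equals or covers $r$.

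Every member of $A$ is output or is covered by a member of $B'$. So in each case at most two covering steps lead from $r$ to the output, and together they divide the lift by less than $R^2$.

*Locality.* Whether a rule is a peak, or lies in $A$, depends only on ancestors in its own band or above. Membership in $B$ or $B'$ depends in addition on the band just below. Membership in $A'$ depends on one band further. An ancestor at most two bands below $r$ has lift greater than $\lambda(r)/R^3$.

*Complexity.* In polynomial time we can check whether a rule holds, compute its lift and band, and test ancestry. The set $A$ and the set of peaks are therefore in $\Pi_1^p$. Each later pass adds one universal quantifier over the complement of the previous set. Hence $B\in\Pi_2^p$, $B'\in\Pi_3^p$ and $A'\in\Pi_4^p$. □

### 5.2 More Slack

At $S=R^3$ two quantifiers suffice. No further slack brings a filter into $\Sigma_2^p$, unless the polynomial hierarchy collapses.

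**Theorem 6**

(a) *There is an $(R,R^3)$-filter whose decision problem is in $\Pi_2^p$.*

(b) *Fix thresholds satisfying (1) and any $S\ge R$. If the decision problem of some $(R,S)$-filter is in $\Sigma_2^p$, then $\Sigma_2^p=\Pi_2^p$.*

**Proof:** For (a), let $J$ be the set of rules that no rule covers. Output $J$, together with the members of $A$ that no member of $J$ covers. Both $J$ and $A$ are in $\Pi_1^p$, so the output is in $\Pi_2^p$. Comparable members of $A$ are at least two bands apart, so neither covers the other. The output is thus irredundant.

Let $r$ be a peak in band $2j$ or $2j+1$. Among $r$ and its ancestors, let $r'$ be a most general rule in these two bands. All ancestors of $r'$ lie below band $2j$. If $r'$ is in band $2j+1$, then $r'\in J$. Otherwise $r'\in A$, and $r'$ is output or is covered by a member of $J$. So $r$ or one of its ancestors is output and has lift above $R^{2j-1}$, which exceeds $\lambda(r)/R^3$.

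For (b), take a formula $\forall y\,\exists y'\,\psi(y,y')$. Choose constants $T$, $\varepsilon$ and $k\ge2$ with

$$(1+\varepsilon)T^2<R\qquad\text{and}\qquad T^{2k-2}\ge(1+\varepsilon)S.$$

Form the staged family with blocks $y_1,y_1',\dots,y_k,y_k'$. Stage $2i$ has the condition $\psi(y_i,y_i')$, and odd stages have no condition. Call a sequence a *witness* if it has length at most $2k-3$ and has an ancestor. We claim that a summary contains a witness exactly when the formula is true.

If the formula is true, every sequence of length less than $2k$ has an ancestor. Faithfulness at the empty sequence forces the summary to contain a sequence of length at most $2k-3$. This sequence is a witness.

If the formula is false, some $y^*$ has no suitable $y'$. Every witness can be extended, by at most two stages, to a sequence of odd length that ends in $y^*$. That sequence has no ancestor, so it belongs to the summary. It covers the witness, which is therefore excluded.

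Guessing a witness and one of its ancestors, and testing whether the witness is chosen, now puts a $\Pi_2^p$-complete problem in $\Sigma_2^p$. □

### 5.3 Small Summaries

**Lemma 4** *Every $R$-faithful subset of a family contains an $(R,R^2)$-summary of the family.*

**Proof:** Let $P$ be $R$-faithful. Go through $P$ from general rules to specific ones, and keep a rule unless a kept rule covers it. The kept rules are irredundant. Every rule of the family is in $P$ or is covered by a member of $P$. Every member of $P$ is kept or is covered by a kept rule. Hence the kept rules are $R^2$-faithful. □

Thus at $S=R^2$ some summary is no larger than the smallest $R$-faithful set, in contrast to Theorem 3(b). For a listed family of $m$ rules, greedy set cover followed by Lemma 4 comes within a factor $1+\ln m$ of that size in polynomial time.

## 6 Conclusions

We showed that the interest measure for quantitative association rules can encode a two-player game. With an unbounded number of attributes, deciding its verdict on one rule is PSPACE-complete. This holds at all fixed thresholds satisfying (1), and also when minimum support is the only threshold and is part of the input.

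The difficulty follows from asking for irredundancy and faithfulness together. Under (1), every $(R,S)$-filter with $S<R^2$ is PSPACE-hard, is not local, and can be forced to report exponentially many rules where two would be faithful. At $S=R^2$, one filter is local and lies in $\Pi_4^p$, and another is as concise as the best $R$-faithful set.

**Future Work:**

- For $R^2\le S<R^3$, our bounds place the best filter between the second and fourth levels of the polynomial hierarchy. The exact level is open.
- Theorem 4 uses a minimum support that is inverse polynomial in the size of the graph. We do not know whether the theorem holds in full when minimum support is a fixed constant.
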